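\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\prob}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\expect}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\tG}{\tilde G}

\title{A Short Proof of the Majority-Vote Threshold\\ over Comparison Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pairwise evaluation of large language models produces noisy comparison graphs,
which can be combined by a majority vote on each edge. Suppose that there are
$n$ models and that each comparison is correct with probability $\frac12+p$.
The main theorem of Huang, Sun, and Yang states that the vote passes from
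containing a directed triangle to recovering the true ranking at
$t=4\log n/\log(1/(1-4p^2))$ graphs. We give a short, self-contained proof.
One identity bounds the error probability of an edge from both sides, and a
family of edge-disjoint triples turns the search for a triangle into
independent trials. The proof removes the original restriction
$t\le n^{\epsilon/2}$. It also shows that the original statement needs a
correction when $t$ is a bounded odd number and $p$ is polynomially close to
$\frac12$, and we determine exactly when its conclusions hold. The companion
recovery theorem for triangle-free samples has a similarly short proof.
\end{abstract}

\section{Introduction}

A judge that compares $n$ large language models (LLMs) in pairs produces a
tournament. If the tournament contains a cycle $A\succ B\succ C\succ A$, no
leaderboard agrees with all of the judgments. One remedy is to repeat the
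comparisons on several prompts and orient each edge by majority. This leads to
the following question:

\emph{How many comparison graphs does the majority vote need before its cycles
disappear?}

Huang, Sun, and Yang~\cite[Theorem~1]{HSY26} answer it for independent errors.
Above their threshold, recovery follows from a union bound. Most of the work
lies below the threshold. There they import a lower bound on binomial
tails~\cite{Ash92}, find a reversed edge between the first and last thirds of
the ranking, and then look for a middle vertex that closes this edge into a
triangle.

In this paper, we do not locate a reversed edge at all. If each edge is wrong
with probability $r$, then \emph{every} triple of vertices is cyclic with
probability $r(1-r)$. The triples whose sum is divisible by $n$ share no edges,
so they give about $n^2/6$ independent trials. All that remains is to estimate
$r$, and Jensen's inequality does this.

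\subsection{Related Work}

\paragraph{Majority vote over comparison graphs.}
The model and both thresholds considered here are due to~\cite{HSY26}, which
contains the only earlier proofs known to us. We keep its union bound and its
computation of the expected number of triangles. For triangle-free samples, we
also keep its plan of treating adjacent pairs separately from the others.

\paragraph{Random tournaments.}
Counting cyclic triples to measure inconsistency goes back to Kendall and
Babington Smith~\cite{KS40}. Transitive tournaments with randomly reversed
edges were studied by {\L}uczak, Ruci\'nski, and Gruszka~\cite{LRG96}; see
also~\cite{KKS16}. We do not claim that the scale $r\asymp n^{-2}$ for the
first cycle is new. Passing to edge-disjoint subgraphs to gain independence is
a standard device, and the zero-sum triples are a standard partial Steiner
triple system. For another use of designs in tournaments, see~\cite{Yus04}.

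\paragraph{Binomial tails.}
Our estimate of $r$ is the classical change of measure behind the
Chernoff--Bhattacharyya bound~\cite{Che52}. The idea of obtaining a matching
lower bound from the variance under the new measure appears in the work of
Shannon, Gallager, and Berlekamp~\cite{SGB67}.

\paragraph{Mallows permutations.}
Triangle-free samples follow the Mallows law~\cite{Mal57}. Its pairwise
marginals are known explicitly, and majority vote is known to recover its
center from $O(\log n)$ samples at a fixed noise level; see~\cite{CPS13}
and~\cite[Section~1.3]{MW22}. We use the known fact that consecutive labels
induce a Mallows permutation~\cite[Corollary~2.7]{BP15}, and include its proof.

\subsection{Our Contribution}

We prove the main theorem of~\cite{HSY26} from two short lemmas, one about an
edge and one about triples. The complete argument is
Appendix~\ref{apd:main}. It uses no quoted tail bound and no estimate of a
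binomial coefficient. It also needs no upper restriction on the number of
graphs, so it gives the sharp constant $4$ when $p$ is polynomially small,
where~\cite{HSY26} obtains only the order of the threshold.

The statement in~\cite{HSY26} cannot be proved verbatim, because it is false in
a narrow range of parameters (Remark~\ref{rmk:counter}). We prove each of its
conclusions for every sequence of parameters for which that conclusion is true.
Finally, we reprove~\cite[Theorem~2]{HSY26} by examining only three consecutive
vertices, in place of computing all pairwise marginals.

\section{Theoretical Analyses}

\subsection{Model Setup}

Let $G^*$ be the tournament on $\{1,\dots,n\}$ with edges $i\to j$ for $i<j$.
Let $t=t(n)\ge1$ be an integer and let $0<p=p(n)<\frac12$; the noiseless case
$p=\frac12$ is trivial. Write
\[
a=\tfrac12+p,\qquad b=\tfrac12-p,\qquad
\rho=2\sqrt{ab}=\sqrt{1-4p^2},\qquad m=\lceil t/2\rceil .
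\]
Each of $G_1,\dots,G_t$ is obtained from $G^*$ by reversing every edge with
probability $b$, independently over edges and graphs. The majority graph $\tG$
reverses an edge of $G^*$ when at least $m$ of the $t$ graphs do. Thus a tied
vote counts as an error, as in~\cite{HSY26}. The edges of $\tG$ are reversed
independently, each with probability
\[
r\triangleq\prob{\mathrm{Bin}(t,b)\ge m}.
\]
Let $N_3$ be the number of directed triangles in $\tG$. We measure $t$ in units
of
\[
t_*\triangleq\frac{\log n}{\log(1/(1-4p^2))},
\qquad\text{so that}\qquad \rho^{\,ct_*}=n^{-c/2}\quad\text{for every }c.
\]
All limits are as $n\to\infty$.

\subsection{Theoretical Guarantees}

\begin{theorem}\label{thm:main}
Fix $\epsilon>0$.
\begin{enumerate}
\item[(i)] If $t\ge(4+\epsilon)t_*$, then
$\mathbb P[\tG=G^*]\ge1-n^{-\epsilon/2}$.
\item[(ii)] If $t\le(4-\epsilon)t_*$ and
\begin{equation}\label{eq:parity}
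n^2(1-4p^2)^{\lceil t/2\rceil}\to\infty,
\end{equation}
then $\tG$ contains a directed triangle with probability $1-o(1)$, and
$\expect{N_3}=\omega(n)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{apd:main}. In~\cite{HSY26}, part~(ii) is stated
with the extra hypothesis $t\le n^{\epsilon/2}$, with the conclusion
$\expect{N_3}=\omega(1)$, and without~\eqref{eq:parity}.
Condition~\eqref{eq:parity} only accounts for the rounding of $t/2$. The next
proposition shows that it costs no generality.

\begin{proposition}\label{prop:parity}
Fix $\epsilon>0$ and suppose that $t\le(4-\epsilon)t_*$.
\begin{enumerate}
\item[(a)] Condition~\eqref{eq:parity} holds automatically if, for each large
$n$, either $t$ is even, or $t\ge4/\epsilon$, or $1-4p^2\ge n^{-\epsilon/2}$.
In particular, it holds whenever $p$ is bounded away from $\frac12$.
\item[(b)] Condition~\eqref{eq:parity} is necessary for
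$\prob{N_3\ge1}\to1$.
\item[(c)] We have $\expect{N_3}\to\infty$ if and only if
$n^3(1-4p^2)^{\lceil t/2\rceil}\to\infty$. This holds automatically if $t\ge2$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{apd:parity}.

\begin{remark}[The correction is needed]\label{rmk:counter}
Take $\epsilon=1$, $t=1$, and $1-4p^2=n^{-3}$. Then $t=(4-\epsilon)t_*$ and
$t\le n^{\epsilon/2}$, so the hypotheses of~\cite{HSY26} hold. However,
$r=b\le n^{-3}/2$, and therefore
\[
\prob{N_3\ge1}\le\binom n2 b\le\frac1{4n},
\qquad
\expect{N_3}=\binom n3ab\to\frac1{24}.
\]
The proof in~\cite{HSY26} uses the bound $r\ge\rho^t/\sqrt{2t}$. This bound
comes from the outcomes with exactly $t/2$ wrong votes, and there are no such
outcomes when $t$ is odd.
\end{remark}

The second result of~\cite{HSY26} says that half as many graphs suffice when
only triangle-free graphs are kept. We obtain it from the same edge estimate in
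Appendix~\ref{apd:truncate}.

\begin{theorem}\label{thm:truncate}
Fix $\epsilon>0$, and let $G_1,\dots,G_t$ be independent samples from the above
law conditioned on having no directed triangle. If $t\ge(2+\epsilon)t_*$, then
$\mathbb P[\tG=G^*]\ge1-n^{-\epsilon/2}-n^{-\epsilon}$.
\end{theorem}

\section{Discussion and Future Directions}

The two halves of Theorem~\ref{thm:main} meet because both are governed by
$n^2r$. There are $\Theta(n^2)$ edges that may be wrong, and there are
$\Theta(n^2)$ independent triples that may be cyclic. We have not treated the
lower bound for the maximum likelihood estimator in~\cite[Theorem~3]{HSY26}.
Two directions suggested in~\cite{HSY26} also lie beyond our argument.
\begin{itemize}
\item \emph{Dependent judgments.} Errors involving the same model may be
correlated, in which case edge-disjoint triples need not be independent.
\item \emph{Soft truncation.} If each sample may contain a few triangles, it
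need not be a linear order, and the proof of Theorem~\ref{thm:truncate} no
longer applies.
\end{itemize}

\appendix
\section{Proof of Theorems}

\subsection{Proof of Theorem~\ref{thm:main}}\label{apd:main}

\begin{lemma}[One edge]\label{lem:edge}
For all $t\ge1$ and $0<p<\frac12$,
\[
\tfrac12\,\rho^{\,t+\sqrt t}\,e^{-2p\sqrt t}\;\le\;r\;\le\;\tfrac34\,\rho^{2m}.
\]
\end{lemma}

\begin{proof}
Record a wrong vote as $+1$ and a correct vote as $-1$, and put
$\theta=\sqrt{b/a}=\rho/(1+2p)$. A string of $t$ votes with sum $S$ has
probability $b^{(t+S)/2}a^{(t-S)/2}=2^{-t}\rho^t\theta^S$. Hence, with
$\mathbb E_0$ denoting the average over uniformly random strings,
\[
r=\rho^t\,\mathbb E_0\bigl[\theta^S\,\mathbf 1\{S\ge0\}\bigr].
\]
By symmetry, Jensen's inequality, and
$\mathbb E_0|S|\le(\mathbb E_0S^2)^{1/2}=\sqrt t$, the average is at least
\[
\tfrac12\,\mathbb E_0\,\theta^{|S|}\ge\tfrac12\,\theta^{\sqrt t}
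\ge\tfrac12\,(\rho e^{-2p})^{\sqrt t}.
\]
For the upper bound, $S\ge0$ implies $S\ge2m-t$, so
$\theta^S\le\rho^{2m-t}$. Moreover, at least a quarter of all strings have
$S<0$: it suffices that the first sign is $-1$ and the others have a
nonpositive sum.
\end{proof}

\begin{lemma}[Independent triples]\label{lem:triples}
We have $\expect{N_3}=\binom n3r(1-r)$ and
$\prob{N_3=0}\le\exp\bigl(-\frac{n(n-3)}6\,r(1-r)\bigr)$.
\end{lemma}

\begin{proof}
A triple $i<j<k$ is cyclic when its set of reversed edges is $\{ik\}$ or
$\{ij,jk\}$. This has probability $r(1-r)^2+r^2(1-r)=r(1-r)$, which gives the
expectation.

Now consider the triples with $i+j+k\equiv0\pmod n$. Any two entries determine
the third, so these triples share no edge and are cyclic independently. The
congruence has $n^2$ ordered solutions, of which at most $3n$ have a repeated
entry. Hence there are at least $(n^2-3n)/6$ such triples.
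\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) By a union bound and Lemma~\ref{lem:edge},
$\mathbb P[\tG\ne G^*]\le\binom n2r\le n^2\rho^t\le n^{-\epsilon/2}$.

(ii) Since $1-r\ge\frac14$ by Lemma~\ref{lem:edge}, both conclusions follow
from Lemma~\ref{lem:triples} once we show that $n^2r\to\infty$. The hypothesis
on $t$ says that $\rho^t\ge n^{-2+\epsilon/2}$. Together with
$\rho\le e^{-2p^2}$, this gives $p^2t\le\log n$. Put $T=64/\epsilon^2$.

If $t\ge T$, then $\rho^{\sqrt t}\ge n^{-2/\sqrt t}\ge n^{-\epsilon/4}$, and we
apply the lower bound of Lemma~\ref{lem:edge}. If $t<T$, we use only the event
that the first $m$ votes are wrong, which gives
$r\ge b^m\ge(ab)^m\ge4^{-T}\rho^{2m}$. In either case,
\begin{equation}\label{eq:lower}
n^2r\;\ge\;\min\Bigl\{\tfrac12\,n^{\epsilon/4}e^{-2\sqrt{\log n}},\;\;
4^{-T}n^2\rho^{2m}\Bigr\}.
\end{equation}
The first term tends to infinity, and so does the second
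by~\eqref{eq:parity}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:parity}}\label{apd:parity}

As before, $\rho^t\ge n^{-2+\epsilon/2}$. Also $\epsilon<4$, since $t\ge1$.

(a) If $t$ is even, then $n^2\rho^{2m}\ge n^{\epsilon/2}$. If $t$ is odd, then
$n^2\rho^{2m}\ge n^{\epsilon/2}\rho$. The latter is at least $n^{\epsilon/4}$
when $\rho^2\ge n^{-\epsilon/2}$. It is at least $n^{\epsilon^2/8}$ when
$t\ge4/\epsilon$, because then
$\rho\ge n^{-(2-\epsilon/2)/t}\ge n^{-\epsilon/2+\epsilon^2/8}$.

(b) Since $1-r\ge e^{-2r}$ for $0\le r\le\frac34$, Lemma~\ref{lem:edge} gives
\[
\prob{N_3=0}\ge\mathbb P[\tG=G^*]=(1-r)^{\binom n2}\ge\exp(-n^2\rho^{2m}).
\]
The left side can therefore tend to zero only if~\eqref{eq:parity} holds.

(c) By Lemmas~\ref{lem:edge} and~\ref{lem:triples},
$\expect{N_3}\asymp n^3r$. The bound $r\le\rho^{2m}$ gives one direction of the
equivalence. The other follows from~\eqref{eq:lower}, whose proof did not
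use~\eqref{eq:parity}. If $t\ge2$, then $2m\le4t/3$, so
$n^3\rho^{2m}\ge n^{3-8/3}\to\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:truncate}}\label{apd:truncate}

In a triangle-free tournament, $u\to v\to w$ forces $u\to w$, so each sample is
a linear order $\succ$. Its probability is proportional to a product with one
factor $a$ for each correct pair and one factor $b$ for each reversed pair. For
$i<j$, let $\beta_{ij}=\prob{j\succ i}$.

Let $I$ be a set of consecutive labels. Each label outside $I$ is smaller than
all of $I$ or larger than all of $I$. Hence permuting the labels of $I$ among
their positions does not change the number of reversed pairs that are not
contained in $I$. The order induced on $I$ is therefore weighted by its own
pairs alone. Taking $|I|=2$ gives $\beta_{i,i+1}=b$. Taking $|I|=3$ gives six
orders with weights $a^3,a^2b,a^2b,ab^2,ab^2,b^3$, whose sum is $1-ab$. The
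last three are those with $i+2\succ i$. Thus $\gamma=\beta_{i,i+2}$ satisfies
\[
4\gamma(1-\gamma)=\frac{4(2ab^2+b^3)(a^3+2a^2b)}{(1-ab)^2}
=4a^2b^2\,\frac{2+ab}{(1-ab)^2}\le16a^2b^2=\rho^4,
\]
where we used $a+b=1$ and $ab\le\frac14$.

Next, for $i<j<n$,
\[
\beta_{ij}-\beta_{i,j+1}=\prob{j\succ i\succ j+1}-\prob{j+1\succ i\succ j}\ge0.
\]
Indeed, exchanging the labels $j$ and $j+1$ maps the second event bijectively
onto the first and multiplies each weight by $a/b>1$. Consequently,
$\beta_{ij}\le\gamma\le b<\frac12$, and so $4\beta_{ij}(1-\beta_{ij})\le\rho^4$,
whenever $j\ge i+2$.

By Lemma~\ref{lem:edge} with $\beta_{ij}$ in place of $b$, the majority
reverses the pair $ij$ with probability at most
$(4\beta_{ij}(1-\beta_{ij}))^{t/2}$. This equals $\rho^t$ for adjacent pairs
and is at most $\rho^{2t}$ for all others. Since
$\rho^t\le n^{-1-\epsilon/2}$, a union bound gives
\[
\mathbb P[\tG\ne G^*]\le n\rho^t+n^2\rho^{2t}\le n^{-\epsilon/2}+n^{-\epsilon},
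\]
which proves the theorem. \qed

\end{document}
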